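# A Short Proof of Clustering for Circulant Preconditioned Toeplitz Matrices with Continuous Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrix generated by a real-valued $2\pi$-periodic continuous function $f$, and let $C_n$ be the circulant matrix nearest to $A_n$ in the Frobenius norm. R. Chan and Yeung proved that the number of eigenvalues of $A_n-C_n$ outside any fixed neighborhood of zero stays bounded as $n$ grows. We derive their theorem from Bessel's inequality and the sum of a geometric progression. The proof needs no polynomial approximation theorem, no formula for the entries of $C_n$ and no interlacing theorem, and it treats all $n$ at once. For positive $f$, clustering of the spectrum of $C_n^{-1}A_n$ and superlinear convergence of the preconditioned conjugate gradient method follow.

**Abbreviated Title.** A Short Proof of Clustering

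**Key Words.** Toeplitz matrix, optimal circulant preconditioner, eigenvalue cluster, Bessel's inequality.

## 1 Introduction.

This paper concerns the spectra that govern the conjugate gradient method when a Toeplitz system $A_nx=b$ is preconditioned by a circulant matrix. Such preconditioning goes back to Strang [14], and the Frobenius-optimal circulant $C_n$ is due to T. Chan [7]; see R. Chan and Ng [4] for a survey. For positive generating functions in the Wiener class, R. Chan [2] showed that the eigenvalues of $C_n^{-1}A_n$ cluster around one. R. Chan and Yeung [6] extended this to positive $2\pi$-periodic continuous functions. Their main theorem [6, Theorem 1] does not require positivity. It says that for every real-valued $2\pi$-periodic continuous $f$ and every $\epsilon>0$, the number of eigenvalues of $A_n-C_n$ outside $[-\epsilon,\epsilon]$ is bounded independently of $n$, once $n$ is large.

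The proofs of this theorem that we know all pass through trigonometric polynomials. In [6], $f$ is approximated by a polynomial by means of Jackson's theorem, although the Weierstrass theorem suffices if constants are not wanted. The entries of $A_n-C_n$ are computed for the polynomial, and this matrix is split into a part of low rank and a part that is small for large $n$. Cauchy's interlace theorem finishes the argument. The Korovkin-type theory of Serra [13], see also Kumar, Namboodiri and Serra-Capizzano [11, §4.2], likewise begins with a reduction to polynomials. The splitting can then be replaced by a bound on the Frobenius norm, which forces a cluster by a lemma of Tyrtyshnikov [15]. Thus the shortest route through this literature consists of the Weierstrass theorem, a computation for polynomials, and a perturbation argument.

Our purpose is to show that polynomials can be left out. One pointwise inequality gives
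$$\|A_n(g)-C_n(g)\|_F\le\pi\|g'\|_\infty$$
for every $n$ and every continuously differentiable periodic $g$. It is therefore enough to compare $f$ with its moving average. The only computation is the usual estimate of a geometric sum. This is the estimate with which Fejér's proof of the Weierstrass theorem begins, and here it replaces both that theorem and the computation for polynomials.

Several ingredients are borrowed. Writing $f$ as a regular function plus a uniformly small one is the plan of [6], and counting eigenvalues with the Frobenius norm is the idea of [15]. The facts in §2 are standard, see R. Chan, Jin and Yeung [3], and we reprove them. The sum of integrals in our Lemma 2 appears, centered at the eigenvalues of the preconditioner, in Fasino, Furchì, Loi and Serra-Capizzano [8, proof of Theorem 3.7], who use it to obtain lower bounds for other matrix algebras. Cancelling the denominator of a Christoffel–Darboux kernel against a Lipschitz increment is a familiar way to bound variances in random matrix theory, see Pastur [12] and Breuer and Duits [1]. Our contribution is to observe that this cancellation yields the theorem of [6] directly.

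In §2, we bound the norms of $A_n$ and $C_n$. In §3, we prove the theorem and draw its consequences for positive $f$. The proof in [6] also gives an explicit count of the outlying eigenvalues, which is of smaller order than the count in §3. In §4, a supplement on which §3 does not depend, we recover that count and improve it, again without polynomial approximation.

## 2 The Norms of $A_n$ and $C_n$.

Let $\mathcal C_{2\pi}$ be the space of real-valued $2\pi$-periodic continuous functions, with the supremum norm $\|\cdot\|_\infty$. For any continuous $2\pi$-periodic $h$, real or complex, put
$$a_k(h)=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)e^{-ik\theta}\,d\theta .$$
For $f\in\mathcal C_{2\pi}$, let $A_n(f)$ be the Hermitian matrix $[a_{j-k}(f)]_{j,k=0}^{n-1}$. Let $C_n(f)$ be the circulant nearest to $A_n(f)$ in the Frobenius norm, and write
$$E_n(f)=A_n(f)-C_n(f).$$
Eigenvalues are counted with multiplicity. Recall that $\sum_i\|Bx_i\|_2^2\le\|B\|_F^2$ for orthonormal vectors $x_i$, with equality if they form a basis.

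For $x\in\mathbb C^n$, put $\hat x(\theta)=\sum_{k=0}^{n-1}x_ke^{ik\theta}$. The entries of $A_n(f)x$ are the Fourier coefficients $a_0(f\hat x),\dots,a_{n-1}(f\hat x)$. Hence
$$x^*A_n(f)x=\frac1{2\pi}\int_{-\pi}^{\pi}f\,|\hat x|^2\,d\theta,\qquad \|A_n(f)x\|_2^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|f\hat x|^2\,d\theta, \tag{1}$$
the second relation being Bessel's inequality.

The circulants are exactly the matrices that are diagonal in the orthonormal Fourier basis
$$u_j=\frac1{\sqrt n}\,\bigl(e^{-ik\theta_j}\bigr)_{k=0}^{n-1},\qquad \theta_j=\frac{2\pi j}{n},\qquad 0\le j<n .$$
The Frobenius norm is unitarily invariant, so $C_n(f)$ is the diagonal part of $A_n(f)$ in this basis:
$$C_n(f)u_j=\bigl(u_j^*A_n(f)u_j\bigr)u_j . \tag{2}$$
In particular, $E_n(f)$ is Hermitian and depends linearly on $f$.

**Lemma 1** *If $f\in\mathcal C_{2\pi}$, then $\|E_n(f)\|_2\le2\|f\|_\infty$ for all $n\ge1$.*

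**Proof:** For a unit vector $x$, the function $|\hat x|^2$ has mean one. So by (1), $x^*A_n(f)x$ lies between the extreme values $f_{\min}$ and $f_{\max}$ of $f$. Together with (2), this shows that the spectra satisfy
$$\sigma(A_n(f))\cup\sigma(C_n(f))\subseteq[f_{\min},f_{\max}]. \tag{3}$$
Both matrices therefore have norm at most $\|f\|_\infty$. $\square$

## 3 The Spectrum of $E_n(f)$.

The function $\hat u_j$ decays like the reciprocal of the distance from $\theta_j$, while the increment of a smooth function grows at most like that distance. The next Lemma comes from multiplying the two.

**Lemma 2** *If $g\in\mathcal C_{2\pi}$ is continuously differentiable, then $\|E_n(g)\|_F\le\pi\|g'\|_\infty$ for all $n\ge1$.*

**Proof:** For $0<|t|\le\pi$, we have $|g(\theta_j+t)-g(\theta_j)|\le\|g'\|_\infty|t|$ and
$$|\hat u_j(\theta_j+t)|=\frac1{\sqrt n}\left|\frac{e^{int}-1}{e^{it}-1}\right|\le\frac1{\sqrt n\,|\sin(t/2)|}\le\frac{\pi}{\sqrt n\,|t|}.$$
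Thus $|(g-g(\theta_j))\,\hat u_j|\le\pi\|g'\|_\infty/\sqrt n$ everywhere. Let $B$ be the circulant with $Bu_j=g(\theta_j)u_j$. By the minimality of $C_n(g)$ and the inequality in (1),
$$\|E_n(g)\|_F^2\le\|A_n(g)-B\|_F^2=\sum_{j=0}^{n-1}\bigl\|A_n\bigl(g-g(\theta_j)\bigr)u_j\bigr\|_2^2\le\pi^2\|g'\|_\infty^2 .\qquad\square$$

Every $f\in\mathcal C_{2\pi}$ is uniformly continuous, so for each $\epsilon>0$ there is a $\delta>0$ with
$$|f(\theta)-f(\phi)|\le\epsilon\quad\text{whenever }|\theta-\phi|\le\delta . \tag{4}$$

**Theorem 1** *Let $f\in\mathcal C_{2\pi}$ and $\epsilon>0$, and let $\delta>0$ satisfy (4). Then for every $n\ge1$, the matrix $A_n(f)-C_n(f)$ has at most $(\pi/\delta)^2$ eigenvalues outside $[-3\epsilon,3\epsilon]$.*

**Proof:** The moving average $g(\theta)=\delta^{-1}\int_\theta^{\theta+\delta}f(t)\,dt$ belongs to $\mathcal C_{2\pi}$ and has derivative $(f(\theta+\delta)-f(\theta))/\delta$. By (4),
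$$\|f-g\|_\infty\le\epsilon,\qquad\|g'\|_\infty\le\epsilon/\delta . \tag{5}$$
Let $x_1,\dots,x_r$ be orthonormal eigenvectors of $E_n(f)$ whose eigenvalues lie outside $[-3\epsilon,3\epsilon]$. Lemma 1 gives
$$\|E_n(g)x_i\|_2\ge\|E_n(f)x_i\|_2-\|E_n(f-g)x_i\|_2\ge3\epsilon-2\epsilon=\epsilon .$$
Squaring, summing over $i$ and using Lemma 2, we get
$$r\epsilon^2\le\|E_n(g)\|_F^2\le(\pi\epsilon/\delta)^2.\qquad\square$$

As $\epsilon$ is arbitrary and $\delta$ does not depend on $n$, this proves [6, Theorem 1]. The consequences for the preconditioned system are obtained in the usual way, and we include the details for completeness.

**Corollary 1** *Let $f\in\mathcal C_{2\pi}$ be positive and let $\epsilon>0$. There is an $M$ such that, for every $n\ge1$, the matrix $C_n^{-1}(f)A_n(f)$ has at most $M$ eigenvalues outside $[1-\epsilon,1+\epsilon]$.*

**Proof:** We drop $n$ and $f$ from the notation. By (3), the eigenvalues of $C$ are at least $f_{\min}>0$, and $C^{-1}A-I$ is similar to the Hermitian matrix $K=C^{-1/2}EC^{-1/2}$. Let $S$ be the span of the eigenvectors of $K$ with eigenvalues outside $[-\epsilon,\epsilon]$. If $0\ne y\in S$ and $x=C^{-1/2}y$, then
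$$\|Ex\|_2=\|C^{1/2}Ky\|_2>\epsilon\sqrt{f_{\min}}\,\|y\|_2\ge\epsilon f_{\min}\|x\|_2 .$$
So $C^{-1/2}S$ intersects trivially the span of the eigenvectors of $E$ with eigenvalues in $[-\epsilon f_{\min},\epsilon f_{\min}]$. Hence $\dim S$ is at most the number of eigenvalues of $E$ outside this interval. Now apply Theorem 1 with $\epsilon f_{\min}/3$ in place of $\epsilon$. $\square$

For positive $f$, superlinear convergence follows by the argument of R. Chan and Strang [5]. Let $e_q$ be the error after $q$ steps of the preconditioned conjugate gradient method, and let $\|x\|_A^2=x^*A_n(f)x$. The standard error bound, see Greenbaum [9, §3.1], is
$$\|e_q\|_A\le\max_{\lambda\in\sigma(C_n^{-1}A_n)}|p(\lambda)|\;\|e_0\|_A$$
for every polynomial $p$ of degree at most $q$ with $p(0)=1$.

Fix $0<\epsilon<1$, and let $\lambda_1,\dots,\lambda_r$, with $r\le M$, be the outlying eigenvalues in Corollary 1. By (3), they are at least $1/\kappa$, where $\kappa=f_{\max}/f_{\min}$. Thus $|1-t/\lambda_i|\le2\kappa$ when $|t-1|\le\epsilon$. Taking $p(t)=(1-t)^{q-r}\prod_i(1-t/\lambda_i)$ if $q\ge r$, and $p=1$ otherwise, we obtain
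$$\|e_q\|_A\le(2\kappa/\epsilon)^M\,\epsilon^q\,\|e_0\|_A$$
for all $q$ and $n$.

## 4 The Number of Outlying Eigenvalues.

Although the statement of [6, Theorem 1] is qualitative, its proof gives the count $2\lceil\pi/\delta\rceil$ in place of our $(\pi/\delta)^2$, for $n$ beyond a threshold depending on $f$, $\epsilon$ and $\delta$. The moving average also gives a count of this order, with no threshold. For this refinement we do use the entries of $C_n$, and we use Cauchy's interlace theorem in the following form, see Horn and Johnson [10, §4.3]. Deleting $m$ rows and the same $m$ columns of a Hermitian matrix lowers the number of eigenvalues above any given level by at most $m$. The same holds for the number below any given level.

**Theorem 2** *Let $f\in\mathcal C_{2\pi}$ and $\epsilon>0$, and let $\delta>0$ satisfy (4). Then for every $n\ge1$, the matrix $A_n(f)-C_n(f)$ has fewer than $2+2/\delta$ eigenvalues outside $[-3\epsilon,3\epsilon]$.*

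**Proof:** Put $m=\lceil1/(2\delta)\rceil$, so that $1/\delta\le2m<2+1/\delta$. If $n\le m$, there is nothing to prove. Otherwise, let $g$ be the moving average in (5), and write $b_k=a_k(g)$.

Let $0<k<n$ and $l=n-k$. The matrix $A_n(g)$ has $l$ entries $b_k$ on its $k$-th subdiagonal and $k$ entries $b_{-l}$ on its $l$-th superdiagonal. A circulant takes a single value in these $n$ positions, and the least squares choice is the mean $(lb_k+kb_{-l})/n$. So the Hermitian matrix $E_n(g)$, whose main diagonal is zero, has the entry $d_k=\frac kn(b_k-b_{-l})$ along its $k$-th subdiagonal. By convexity,
$$l^2|d_k|^2=\Bigl|\frac ln\,(kb_k)+\frac kn\,(-lb_{-l})\Bigr|^2\le|kb_k|^2+|lb_{-l}|^2 .$$

Let $G$ and $H$ be the leading principal submatrices of order $n-m$ of $E_n(g)$ and $E_n(f)$ respectively. The $k$-th subdiagonal of $G$ has $\max(l-m,0)\le l^2/(4m)$ entries. Since $a_k(g')=ikb_k$, Bessel's inequality and (5) give
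$$\|G\|_F^2\le\frac1{2m}\sum_{k=1}^{n-1}(n-k)^2|d_k|^2\le\frac1{2m}\sum_{|k|<n}|kb_k|^2\le\frac{\epsilon^2}{2m\delta^2}\le\frac{\epsilon^2}{\delta}.$$
Also $\|H-G\|_2\le2\epsilon$ by Lemma 1. Counting as in the proof of Theorem 1, we find that $H$ has at most $1/\delta$ eigenvalues outside $[-3\epsilon,3\epsilon]$. By interlacing, $E_n(f)$ has at most $2m+1/\delta<2+2/\delta$ such eigenvalues. $\square$

With $J=\lceil\pi/\delta\rceil\ge1$, we have $2+2/\delta\le2+2J/\pi<2J+1$. Hence Theorem 2 implies the count $2J$ of [6] for every $n$, and it improves that count by a factor tending to $\pi$ as $\delta\to0$. In particular, if $f\in\mathcal C_{2\pi}$ has Lipschitz constant $L>0$, then fewer than $2+2L/\epsilon$ eigenvalues of $A_n(f)-C_n(f)$ lie outside $[-3\epsilon,3\epsilon]$, whatever the order $n$.
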